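# Nash Equilibria for $N$-Person Repeated and Unichain Stochastic Games With Shared Constraints Under the Joint Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider finite $N$-person repeated games, and more generally unichain stochastic games with observed states, whose payoffs and constraints are long-run averages. Each constraint is assumed to bind at least every player who can influence it. Every player receives private, bounded, unbiased readings of all the constraints, and the actions of the others need not be observed. We prove that an exact Nash equilibrium exists whenever the players can *jointly* satisfy the constraints strictly. No diagonal concavity, communication, or correlation device is needed, and no player has to be able to restore feasibility alone. The equilibrium is supported by a single vector of Lagrange multipliers and meets the constraints with probability one. Its strategies depend on the mean data of the game but not on the law of the noise. They cannot in general be stationary: stationary equilibria fail to exist on an open set of games that contains a zero-sum game. For repeated games, every pattern of influence that violates the requirement on who is bound admits a game with no equilibrium.

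**Index Terms**—Constrained game, imperfect monitoring, Lagrange multipliers, Nash equilibrium, repeated game, Slater condition.

## I. INTRODUCTION

Constrained games describe players who pursue their own payoffs while using common resources. Two models are usual.

1) In the *static model*, one finite game is repeated. Poznyak and Najim [1] studied it with random payoffs, random constraints, and unobserved actions.
2) In the *dynamic model*, the players also control a Markov chain [2], [3].

The classical existence theorems make one of two strong assumptions. Rosen [4] assumes that the set of feasible profiles is convex, which usually fails for constraints that are multilinear in the mixed strategies. Debreu [5] assumes that each player has a feasible reply to every behavior of the others. The strict form of this assumption, the *strong Slater condition*, underlies the theorem of Altman and Shwartz [2] and its extensions [3]. It excludes a typical feature of a common resource, namely that some users can exhaust it whatever another user does.

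More recently, Jordan and Kamgarpour [6] studied one-shot games with shared, playerwise concave constraints, and gave a nonexistence example for nonshared ones. Correlated equilibria of constrained Markov games are treated in [7].

### A. Motivation

Poznyak and Najim proposed a much weaker hypothesis: *some joint behavior* satisfies the constraints strictly. We call this the joint Slater condition. Their Lemma 10 asserts that it yields a stationary equilibrium, which their algorithm is designed to learn. The proof, however, treats the feasible set as convex, and the assertion fails.

*Example 1 (Collision Game):* Two players repeat rock–paper–scissors with payoffs $1,0,-1$. Both are bound by one constraint: the frequency of ties must not exceed $b$, where $0<b<1/3$. The game is zero-sum, hence diagonal concave in the sense of [1]. The profile (rock, paper) is strictly feasible. Yet there is no stationary equilibrium (Lemma 5).

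The definition of equilibrium in [1] also allows history-dependent strategies. So the basic question remains: does the joint Slater condition guarantee that there is any equilibrium to be learned?

The usual repeated-game arguments do not answer it. There may be no stationary equilibrium to use as a threat. A deviation may leave the constraint readings unchanged, and a visible deviation need not reveal its author. Players with private readings may also disagree on whether anything has happened. General results on private monitoring use a mediator [8] or identifiability conditions [9], and neither is available here.

### B. Discussion of the Result and Its Restrictions

We answer the question affirmatively in both models (Theorem 12), under the following restrictions.

1) Whoever can influence a constraint is bound by it. Different constraints may bind different groups. Theorem 14 shows that this requirement is sharp for repeated games.
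2) Every player has noisy readings of all the constraints. When all constraints bind all players, this is part of the information assumed in [1]. Payoff observations are never used.
3) In the dynamic model, the state is observed and the game is unichain.
4) The theorem concerns existence. The strategies are built from the mean payoffs, mean constraints, and transition law. Learning these data is not addressed.

Thus, for shared constraints, the strong Slater condition can be replaced by the joint one, at the unavoidable cost of stationarity.

Several tools are classical: the price player of Arrow and Debreu [10], the fixed-point argument for stationary equilibria [11], reversion to a worse equilibrium [12], review periods [13], and rare experimentation [14]. Example 1 uses the cycle of Shapley's game [15]. The main new step is a fixed point in which gaps between the multipliers determine a hierarchy of threats. It is combined with maximal product sets of actions, which make the relevant deviations visible to everybody.

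### C. Structure of the Paper

Sections II and III describe the game and its equilibria, and Section IV sets the problem. Sections V–VII construct the product sets, the multipliers, and the strategies. Section VIII proves the main theorem and its sharpness. Section IX returns to Example 1.

## II. $N$-PERSON CONSTRAINED GAME

### A. Data of the Game

There are $N\ge2$ players with finite action sets $U^k$, and $U=\prod_kU^k$. The state set $S$ is finite, with transition law $P(s'|s,u)$. A repeated game is the case $|S|=1$.

The mean payoffs $V^k$ and the constraint functions $Q^l$, $l=1,\dots,M$, are real functions on $S\times U$. The bounds are absorbed into $Q^l$, so that every bound is zero. Player $k$ is bound by the constraints in a set $I^k\subseteq\{1,\dots,M\}$. Every constraint binds at least one player.

### B. Course of Play

The $\sigma$-algebra $\mathcal F_{n-1}$ contains everything that happens before the actions of stage $n$, including the publicly observed state $s_n$. Given $\mathcal F_{n-1}$, the players draw their actions $u_n^k$ independently. Player $k$ then receives a payoff $\xi_n^k$ and private readings $\eta_n^{k,1},\dots,\eta_n^{k,M}$. His averages are

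$$\Phi_n^k=\frac1n\sum_{t=1}^n\xi_t^k,\qquad \Psi_n^{k,l}=\frac1n\sum_{t=1}^n\eta_t^{k,l}.$$

*Assumption A1:* Given $\mathcal F_{n-1}$ and $u_n$, the means of $\xi_n^k$ and $\eta_n^{k,l}$ are $V^k(s_n,u_n)$ and $Q^l(s_n,u_n)$, and the law of $s_{n+1}$ is $P(\cdot|s_n,u_n)$.

*Assumption A2:* The realizations are uniformly bounded. After scaling, they and the functions $V^k,Q^l$ are at most $1$ in absolute value.

The noise may depend on the past and may be correlated across players.

Let $\mathcal R$ be the polytope of *occupation measures*, that is, of probability distributions $\rho$ on $S\times U$ with

$$\sum_u\rho(s',u)=\sum_{s,u}\rho(s,u)P(s'|s,u)\quad\text{for all }s'.$$

For a function $f$ on $S\times U$, write $f(\rho)=\sum_{s,u}\rho(s,u)f(s,u)$.

*Assumption A3 (Joint Slater Condition):* There are $\hat\rho\in\mathcal R$ and $\sigma\in(0,1]$ such that $Q^l(\hat\rho)\le-\sigma$ for all $l$.

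*Assumption A4 (Unichain Property):* Every pure stationary profile induces a chain with one recurrent class.

*Assumption A5 (Liability):* If $l\notin I^k$, then neither $Q^l$ nor $P$ depends on $u^k$.

*Remark 2:* A4 is automatic in repeated games, and A5 is automatic when all constraints bind all players. A3 is implied by Assumption A3 of [1]. Its nonstrict form is necessary for the constraints to be met at all, because the limit points of the empirical state–action frequencies lie in $\mathcal R$ almost surely. If only the nonstrict form holds, then A3 holds after an arbitrarily small relaxation of the bounds.

### C. Residuals

Given $f:S\times U\to\mathbb R$, a number $g$, and $h:S\to\mathbb R$, we call

$$\Delta(s,u)=f(s,u)-g+\sum_{s'}P(s'|s,u)h(s')-h(s)$$

a *residual* of $f$ at level $g$. For every $\rho\in\mathcal R$,

$$\Delta(\rho)=f(\rho)-g.\tag{1}$$

A stationary profile $\pi$ assigns a mixed action $\pi^k(s)$ to each player and state. Fix a reference state $s^\circ$.

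**Lemma 3:** Assume A1 and A4.

1) Under arbitrary strategies, every residual satisfies

$$\sum_{t=n}^{n'}\big(f(s_t,u_t)-g\big)=\sum_{t=n}^{n'}E\{\Delta(s_t,u_t)|\mathcal F_{t-1}\}+\sum_{t=n}^{n'}\zeta_t+h(s_n)-h(s_{n'+1}),\tag{2}$$

where the $\zeta_t$ are bounded martingale differences.

2) For each stationary $\pi$, there is a unique pair $(g,h)$ with $h(s^\circ)=0$ whose residual has mean zero under $\pi(s)$ in every state. This pair is linear in $f$ and continuous in $\pi$.

*Proof:* For 1), take

$$\zeta_t=\Delta(s_t,u_t)-E\{\Delta(s_t,u_t)|\mathcal F_{t-1}\}+h(s_{t+1})-\sum_{s'}P(s'|s_t,u_t)h(s').$$

For 2), the transition matrix $P_\pi$ has one recurrent class. Indeed, two disjoint closed sets would also be closed under a pure profile in the support of $\pi$.

Suppose that $g\mathbf 1+(I-P_\pi)h=0$. Integration against the invariant law gives $g=0$. The sets on which $h$ is maximal and minimal are then both closed, so they intersect and $h$ is constant. Hence the square linear system defining $(g,h)$ is nonsingular. Its coefficients are continuous in $\pi$. ■

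We denote the level and the residual in 2) by $f(\pi)$ and $\Delta_\pi f$. By (1), $f(\pi)=f(\rho_\pi)$, where $\rho_\pi\in\mathcal R$ is the invariant state–action law of $\pi$.

## III. STRATEGIES AND NASH EQUILIBRIUM

### A. Noncooperative Equilibrium

A *strategy* is a sequence of mixed actions, the $n$th being $\mathcal F_{n-1}$-measurable. It is *reading-based* if the $n$th mixed action depends only on $n$, $s_n$, and the player's own earlier readings. Our equilibrium strategies will be reading-based. A deviator may use any strategy, so he may know all past actions and all past readings of the others.

**Definition 4:** A profile is a *Nash equilibrium* with payoff $v\in\mathbb R^N$ if the following hold.

1) Almost surely, $\Phi_n^k\to v^k$ and $\limsup_n\Psi_n^{k,l}\le0$ for all $k$ and all $l\in I^k$.
2) If player $k$ alone changes his strategy, then $\limsup_n\Phi_n^k\le v^k$ almost surely on the event that $\limsup_n\Psi_n^{k,l}\le0$ for all $l\in I^k$.

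This implies the notion in [1, Definition 5], where a deviation is valued only by its lower limit.

### B. Failure of Stationary Equilibrium

**Lemma 5:** The game of Example 1 has no stationary equilibrium. The same holds after any sufficiently small perturbation of its payoff and constraint matrices.

*Proof:* Label the actions modulo $3$, so that $i+1$ beats $i$. Against a mixed action $y$, action $i$ earns $(Ay)_i=y_{i-1}-y_{i+1}$ and ties with probability $y_i$.

In a stationary equilibrium $(x,y)$, each player solves a linear program, and $x^Ty\le b$. Hence there are $\alpha_k,\beta_k\ge0$ with $\alpha_k+\beta_k=1$ such that:

- $x$ is supported on the largest coordinates of $(\alpha_1A-\beta_1I)y$;
- $y$ is supported on the largest coordinates of $(\alpha_2A-\beta_2I)x$;
- $\beta_k(x^Ty-b)=0$ for $k=1,2$.

The corresponding conditions for perturbed games pass to the limit by compactness. It therefore suffices to show that these conditions have no solution with $x^Ty\le b$.

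The matrix $\alpha_kA-\beta_kI$ preserves both the constant vectors and the plane of vectors with zero sum, and it is invertible on that plane. Thus, if one player has full support, the other plays uniformly. Then $x^Ty=1/3>b$, so neither has full support.

If $\alpha_1=0$, then $\min_iy_i=x^Ty=b>0$, which has just been excluded. So $\alpha_1>0$, and likewise $\alpha_2>0$. Against a pure action $i$, the only best reply is now $i+1$. Consequently neither strategy is pure.

Let $y$ have support $\{i,i+1\}$, and put $\lambda=\beta_1/\alpha_1$. The actions $i,i+1,i+2$ have Lagrangian values

$$-y_{i+1}-\lambda y_i,\qquad y_i-\lambda y_{i+1},\qquad y_{i+1}-y_i.$$

The second exceeds the first if $\lambda\le1$, and the third exceeds the first if $\lambda>1$. So $x$ has support $\{i+1,i+2\}$. The same argument then gives $y$ the support $\{i+2,i\}$, a contradiction. ■

## IV. PROBLEM SETTING

From now on, A1–A5 are in force. An *outcome* is a vector $z=(v,q)\in[-1,1]^{N+M}$, whose coordinates we write as $v^k(z)$ and $q^l(z)$. The outcome of a stationary profile is $z(\pi)=(V(\pi),Q(\pi))$.

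For $\lambda\in\mathbb R_+^M$, define the stage and long-run Lagrange functions

$$w^k=V^k-\sum_{l\in I^k}\lambda_lQ^l,\qquad W^k(z)=v^k(z)-\sum_{l\in I^k}\lambda_lq^l(z).$$

We seek a vector $\lambda$ and a reading-based equilibrium of the *unconstrained* game with stage payoffs $w^k$, whose outcome satisfies

$$q^l(z)\le0,\qquad \lambda_lq^l(z)=0\qquad\text{for all }l.\tag{3}$$

The play will alternate among finitely many stationary profiles. One of them is an equilibrium of the unconstrained game and may violate the constraints. The others correct this violation and must be enforced by threats.

## V. MAXIMAL BOXES

A *box* is a family of nonempty sets $B^k(s)\subseteq U^k$. For $L\subseteq\{1,\dots,M\}$, put $Q^L=(Q^l)_{l\in L}$.

**Lemma 6:** Let $L\neq\emptyset$, and let $e$ be a vertex of the polytope $Q^L(\mathcal R)$. There are a box $B$, a vector $c\in\mathbb R^L$, and a residual $d\ge0$ of $c^TQ^L$ at level $c^Te$ such that:

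1) every stationary $\pi$ supported in $B$ has $Q^L(\pi)=e$;
2) if $u^k\notin B^k(s)$, then $d(s,u^k,u^{-k})>0$ for some $u^{-k}\in\prod_{j\ne k}B^j(s)$;
3) if $I^k\cap L=\emptyset$, then $B^k(s)=U^k$ for all $s$.

*Proof:* Choose $c$ so that $e$ is the unique minimizer of $c^Tq$ on $Q^L(\mathcal R)$. Regard all players as one decision maker with cost $c^TQ^L$. For a finite unichain decision process, the average-cost optimality equation has a solution [16, Sec. 8.4]. That is, there is a residual $d$, at some level $g$, with $\min_ud(s,u)=0$ for every $s$.

By (1), $c^TQ^L(\rho)\ge g$ on $\mathcal R$. Equality holds for the occupation measure of any stationary profile that uses only zeros of $d$. Hence $g=c^Te$, and every such profile has $Q^L(\pi)=e$.

In each state, choose a nonempty product set $\prod_kB^k(s)$ on which $d(s,\cdot)$ vanishes and which is maximal under inclusion. This gives 1), and maximality gives 2). If $I^k\cap L=\emptyset$, then $d$ does not depend on $u^k$, by A5. Maximality then gives 3). ■

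Fix one such box for each $L$ and each vertex, and call these the *$L$-boxes*. The only $\emptyset$-box is the full box, $B^k(s)=U^k$.

**Definition 7:** Given $\lambda$, a stationary profile $\pi$ is an *$L$-box equilibrium* if it is supported in an $L$-box $B$ and

$$(\Delta_\pi w^k)\big(s,u^k,\pi^{-k}(s)\big)\le0\qquad\text{for all }k,\ s,\text{ and }u^k\in B^k(s).\tag{4}$$

By (2), no player gains by deviating inside the box. By Lemma 6, leaving the box raises $c^TQ^L$, provided that the others occasionally use all their actions in the box.

## VI. LAGRANGE MULTIPLIERS

### A. The Fixed Point

Put $C=2/\sigma$, $K=(1+C)^M$, and $|\lambda|=\sum_l\lambda_l$. We allow $L$-boxes to be used only when every multiplier in $L$ is much larger than all those outside $L$.

**Lemma 8:** There are $\lambda\in\mathbb R^M_+$ with $|\lambda|<K$, sets $\emptyset=L_0\subsetneq L_1\subsetneq\dots\subsetneq L_J$, positive weights $\gamma_0,\dots,\gamma_J$ with sum one, and outcomes $y_0,\dots,y_J$ with the following properties.

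1) $y_0$ is the outcome of an $\emptyset$-box equilibrium. For $j\ge1$, $y_j$ is a convex combination of outcomes of $L_j$-box equilibria, and $q^l(y_j)\le-\sigma$ for $l\in L_j$.
2) The outcome $z=\sum_j\gamma_jy_j$ satisfies (3).
3) For $j\ge1$,

$$\sigma\min_{l\in L_j}\lambda_l>2\Big(1+\sum_{l\notin L_j}\lambda_l\Big).\tag{5}$$

*Proof:* For each nonempty $L$, write $Q^L(\hat\rho)=\sum_ea_{L,e}\,e$ as a convex combination of vertices. Let $\pi_{L,e}$ range over the stationary profiles supported in the corresponding box. Let $\pi_\emptyset$ range over all stationary profiles. Put

$$y_L=\sum_ea_{L,e}\,z(\pi_{L,e}),\qquad y_\emptyset=z(\pi_\emptyset).$$

By Lemma 6, every choice of these profiles gives

$$q^l(y_L)\le-\sigma\quad\text{for }l\in L.\tag{6}$$

On $\Lambda=\{\lambda\ge0:|\lambda|\le K\}$, define

$$\varphi_\emptyset(\lambda)=K-|\lambda|,\qquad \varphi_L(\lambda)=\Big[\min_{l\in L}\lambda_l-C\Big(1+\sum_{l\notin L}\lambda_l\Big)\Big]_+\quad(L\ne\emptyset).$$

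These functions never vanish together. To see this, let $\Sigma_i$ be the sum of the $i$ smallest multipliers. If $\varphi_L(\lambda)=0$ for every nonempty $L$, then $1+\Sigma_i\le(1+C)(1+\Sigma_{i-1})$ for all $i$. Hence $|\lambda|\le K-1$ and $\varphi_\emptyset(\lambda)>0$.

Thus the weights $\gamma_L=\varphi_L/\sum_{L'}\varphi_{L'}$ are continuous. The outcome $z=\sum_L\gamma_Ly_L$ is continuous in $\lambda$ and in the profiles.

Define a correspondence on the product of $\Lambda$ and all the profile sets:

- replace $\lambda$ by the maximizers of $\mu\mapsto\mu^Tq(z)$ on $\Lambda$;
- for each profile $\pi$, with box $B$, replace $\pi^k(s)$ by the distributions on those actions that maximize $(\Delta_\pi w^k)(s,\cdot,\pi^{-k}(s))$ over $B^k(s)$.

Its values are nonempty and convex, and its graph is closed by Lemma 3. Kakutani's theorem gives a fixed point. There, each maximum over $B^k(s)$ equals the mean of the residual under $\pi(s)$, which is zero. So every profile satisfies (4).

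Suppose that $|\lambda|=K$. Then $\gamma_\emptyset=0$. By (6), every $L$ with $\gamma_L>0$ satisfies

$$\lambda^Tq(y_L)\le-\sigma\sum_{l\in L}\lambda_l+\sum_{l\notin L}\lambda_l<0.$$

Hence $\lambda^Tq(z)<0$, whereas $\mu=0$ gives the value zero. This contradiction shows that $|\lambda|<K$ and $\gamma_\emptyset>0$. Every coordinate of $\lambda$ can now be increased within $\Lambda$, and every positive coordinate can be decreased. The optimality of $\lambda$ therefore gives (3).

Finally, if $L\ne\emptyset$ and $\gamma_L>0$, then each multiplier in $L$ strictly exceeds each multiplier outside $L$. Such sets are nested. List them as $L_1,\dots,L_J$, where $J=0$ is allowed. Inequality (5) says exactly that $\varphi_{L_j}(\lambda)>0$. ■

### B. The Hierarchy of Threats

Define the truncated outcomes

$$z_j=\frac{\gamma_0y_0+\dots+\gamma_jy_j}{\gamma_0+\dots+\gamma_j},\qquad j=0,\dots,J.$$

Thus $z_0=y_0$ and $z_J=z$. The next lemma shows that a retreat from $z_j$ to $z_{j-1}$ hurts everyone who can influence a constraint in $L_j$. The deviator therefore need not be identified.

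**Lemma 9:** If $j\ge1$ and $I^k\cap L_j\ne\emptyset$, then $W^k(z_{j-1})<W^k(z_j)$.

*Proof:* Let $l\in L_j$. By (5), $\lambda_l>0$, so $q^l(z)=0$. For $i>j$ we have $l\in L_i$, so $q^l(y_i)<0$. It follows that $q^l(z_j)\ge0$, while $q^l(y_j)\le-\sigma$. Since all coordinates lie in $[-1,1]$, (5) gives

$$W^k(y_j)-W^k(z_j)\ge-2+\sigma\sum_{l\in I^k\cap L_j}\lambda_l-2\sum_{l\notin L_j}\lambda_l>0.$$

The outcome $z_j$ is a convex combination of $z_{j-1}$ and $y_j$ with positive weights, and $W^k$ is linear. The claim follows. ■

## VII. ENFORCEMENT ALGORITHM

### A. Sustainable Outcomes

Fix $\lambda$. The constants in $O(\cdot)$ may depend on the game and on the objects constructed above. They do not depend on the horizon, the initial state, the noise, or the deviation.

**Definition 10:** An outcome $z$ is *sustainable of order* $\alpha>0$ if, for every $T$, there is a reading-based profile for $T$ stages with the following properties. Expectations are conditional on $\mathcal F_0$, and the properties must hold for every noise satisfying A1 and A2.

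1) If all players follow the profile, the expected average of $(V,Q)(s_t,u_t)$ is $z+O(T^{-\alpha})$.
2) If player $k$ alone deviates, the expected average of $w^k(s_t,u_t)$ is at most $W^k(z)+O(T^{-\alpha})$.

Such a profile can be started at any fixed stage. The bounds then hold conditionally on the past.

### B. Review With a Falling Threshold

Let $L\ne\emptyset$, and let $z'$ be sustainable. Let $z=\sum_{i=1}^m\omega_iz(\pi_i)$ be a convex combination with positive weights, where $\pi_i$ is an $L^{(i)}$-box equilibrium and $L^{(i)}\subseteq L$. For large $T$, put

$$\theta=\frac1{2N+4},\qquad R=\lfloor T^\theta\rfloor,\qquad T'=\lfloor T/R\rfloor\ge R^{2N+3}.$$

Each player $j$ proceeds as follows.

*Step 1:* Divide the horizon into $R$ blocks of length $T'$, and play a fixed action in the fewer than $R$ remaining stages. Divide each block into segments labeled $i=1,\dots,m$, of lengths $\omega_iT'+O(1)$. All players use the same division.

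*Step 2:* Until alarmed, use in segment $i$ the stationary strategy $\tilde\pi_i^j$. It follows $\pi_i^j$ with probability $1-1/R$. With probability $1/R$, it chooses uniformly among the player's actions in the box of $\pi_i$.

*Step 3:* After block $r$, compute the largest absolute difference $D_r^j$ between a segment average of $\eta_t^{j,l}$ and its reference value $Q^l(\tilde\pi_i)$. The maximum is over $l\in L$ and all segments of blocks $1,\dots,r$. Become alarmed if

$$D_r^j>\tau_r:=(2-r/R)R^{-N}.$$

*Step 4:* Once alarmed, play afresh in each remaining block the $T'$-stage profile that sustains $z'$.

With a constant threshold, a deviator could hold the evidence near it and keep the others in disagreement. The falling threshold prevents this.

**Lemma 11:** Suppose that $z'$ is sustainable of order $\alpha\le\theta$, and that $W^k(z')\le W^k(z)$ whenever $I^k\cap L\neq\emptyset$. Then $z$ is sustainable of order $(1-\theta)\alpha$.

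*Proof:* It suffices to consider large $T$. Call a player *honest* if he follows Steps 1–4, and suppose that at most one player is not honest. Put $\delta=R^{-N-1}/2$. When $L^{(i)}\ne\emptyset$, let $d_i$ be the residual that Lemma 6 attaches to the box of $\pi_i$.

On each segment with label $i$, consider the reading errors $\eta_t^{j,l}-Q^l(s_t,u_t)$. Consider also the differences $\zeta_t$ in (2) for the residuals

$$\Delta_{\tilde\pi_i}Q^l,\qquad \Delta_{\pi_i}Q^l,\qquad \Delta_{\pi_i}V^k,\qquad \Delta_{\pi_i}w^k,\qquad d_i.$$

All of these are martingale differences, whatever the players do. By Lemma 3 and compactness, they are bounded uniformly in $T$.

Let $G$ be the event that all their segment averages are at most $\delta$ in absolute value. There are $O(R)$ such averages, and $T'\delta^2\ge R/4$. The Azuma–Hoeffding inequality gives $\Pr(G^c)=O(1/R)$. On $G$, identity (2) gives, for each listed residual and each segment with its label,

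$$\operatorname{avg}\big(f(s_t,u_t)-g\big)=\operatorname{avg}E\{\Delta(s_t,u_t)|\mathcal F_{t-1}\}+O(\delta).\tag{7}$$

*a) The honest players agree to within one block.* On $G$, we have $|D_r^j-D_r^{j'}|\le2\delta$ for all $j,j'$. If $D^j_r>\tau_r$ and $r<R$, then

$$D_{r+1}^{j'}\ge D_r^{j'}>\tau_r-2\delta=\tau_{r+1}.$$

So every honest player is alarmed at most one block after the first of them.

*b) Nobody deviates, or the deviator $k$ has $I^k\cap L=\emptyset$.* In the second case, A5 shows that $\Delta_{\tilde\pi_i}Q^l$ does not depend on $u^k$ for $l\in L$. In either case, this residual has conditional mean zero as long as no honest player is alarmed. By (7) and induction on $r$, we have $D_r^j=O(\delta)<R^{-N}\le\tau_r$ on $G$. Hence no honest player is ever alarmed on $G$.

If nobody deviates, the conditional means of $\Delta_{\pi_i}V^k$ and $\Delta_{\pi_i}Q^l$ are then $O(1/R)$, because $\tilde\pi_i-\pi_i=O(1/R)$. By (7), the average outcome on $G$ is $z+O(1/R)$.

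If $k$ deviates, all his actions belong to every box in use, by Lemma 6. By (4), the conditional mean of $\Delta_{\pi_i}w^k$ is at most $O(1/R)$. So his average of $w^k$ on $G$ is at most $W^k(z)+O(1/R)$.

In both cases, $G^c$ contributes $O(1/R)$ to the expectation.

*c) The deviator $k$ has $I^k\cap L\ne\emptyset$.* Let $X_r$ be the average of $w^k(s_t,u_t)-W^k(z)$ over block $r$. Let $r^*$ be the first block after which some honest player is alarmed, with $r^*=R+1$ if there is none.

Work on $G$, and consider segment $i$ of a block $r<r^*$. Let $x_t$ be the probability, given $\mathcal F_{t-1}$, that $k$ plays outside the box of $\pi_i$. If $L^{(i)}=\emptyset$, then $x_t=0$.

Otherwise, $Q^{L^{(i)}}(\tilde\pi_i)$ is the vertex $e$ associated with that box. There is an honest player, and his test was passed. Hence the segment average of $Q^{L^{(i)}}(s_t,u_t)$ is $e+O(R^{-N})$. Applying (7) to $d_i$ gives

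$$\operatorname{avg}E\{d_i(s_t,u_t)|\mathcal F_{t-1}\}=O(R^{-N}).$$

Each honest player $j$ gives probability at least $1/(R|U^j|)$ to each of his actions in the box. Since $d_i\ge0$, part 2) of Lemma 6 provides a constant $\kappa>0$ with

$$E\{d_i(s_t,u_t)|\mathcal F_{t-1}\}\ge\kappa R^{-(N-1)}x_t.$$

Therefore $\operatorname{avg}x_t=O(1/R)$. By (4), the conditional mean of $\Delta_{\pi_i}w^k$ is at most $O(x_t+1/R)$. Using (7) and summing over segments, we obtain $X_r\le O(1/R)$ on $G$ for all $r<r^*$.

Let $A_r$ be the event that all honest players are alarmed when block $r$ starts. By a), on $G$ this event occurs for every $r\ge r^*+2$. Thus $\sum_rX_r\mathbf 1_{A_r^c}$ is at most $O(1)$ on $G$, and it is at most $O(R)$ on $G^c$. Its expectation is at most $O(1)$.

The event $A_r$ is determined when block $r$ starts. The sustainability of $z'$ therefore gives

$$E\{X_r\mathbf 1_{A_r}\}\le\big(W^k(z')-W^k(z)\big)\Pr(A_r)+O(T'^{-\alpha})\le O(T'^{-\alpha}).$$

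Summing over $r$ and dividing by $R$ bounds the expected average gain by $O(1/R+T'^{-\alpha})$.

In all cases, the stages outside the blocks contribute $O(R/T)$. Since $\alpha\le\theta$, every error is $O(T^{-(1-\theta)\alpha})$. ■

## VIII. EXISTENCE OF NASH EQUILIBRIUM

### A. Main Theorem

**Theorem 12 (On Existence):** Suppose that A1–A5 hold. There are a vector $\lambda\ge0$ with $|\lambda|<(1+2/\sigma)^M$, an outcome $(v,q)$ satisfying (3), and a reading-based profile, none of which depends on the law of the noise, with the following properties. Here $\nu=\theta(1-\theta)^M/2$ and $\theta=1/(2N+4)$.

1) If all players follow the profile, then for all $k$ and $l$,

$$\Phi_n^k=v^k+O(n^{-\nu}),\qquad \Psi_n^{k,l}=q^l+O(n^{-\nu}).\tag{8}$$

2) If player $k$ alone uses any other strategy, then

$$\Phi_n^k-\sum_{l\in I^k}\lambda_l\Psi_n^{k,l}\le v^k+O(n^{-\nu}).\tag{9}$$

These bounds hold almost surely, with random constants. They also hold for the expectations, with constants independent of the deviation. In particular, the profile is a Nash equilibrium from every initial state.

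*Proof:* Take $\lambda$ and $z=(v,q)$ from Lemma 8. The outcome $z_0$ comes from a stationary profile that satisfies (4) for all actions. By (2), it is sustainable of order $1$, hence of order $\theta$.

For $j\ge1$, the outcome $z_j$ is a convex combination of outcomes of box equilibria whose constraint sets are contained in $L_j$. By Lemma 9, we may apply Lemma 11 to $z_j$, with $L=L_j$ and $z'=z_{j-1}$. Since $J\le M$, induction shows that $z=z_J$ is sustainable of order $2\nu$.

Divide time into epochs of lengths $1,2,3,\dots$. In epoch $m$, play afresh the $m$-stage profile that sustains $z$. By (3), $W^k(z)=v^k$.

Suppose that $k$ deviates, and let $Y_m$ be the sum over epoch $m$ of

$$\xi_t^k-\sum_{l\in I^k}\lambda_l\eta_t^{k,l}-v^k.$$

Then $|Y_m|=O(m)$. By A1 and Definition 10, its conditional mean at the start of the epoch is at most $O(m^{1-2\nu})$. Stage $n$ lies in an epoch whose number and length are of order $\sqrt n$. Summation gives (9) in expectation.

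By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the sum of the first $m$ conditionally centered variables is almost surely $O(m^{3/2}\sqrt{\log m})$. It contributes $O(n^{-1/4}\sqrt{\log n})$ to the average. Since $\nu<1/4$, (9) also holds almost surely. The same argument, applied to each coordinate and both signs, proves (8).

Since $q\le0$, (8) gives part 1) of Definition 4. Since $\lambda\ge0$, (9) gives part 2). ■

The strategies forget all readings at the end of each epoch. Hence the conclusions survive arbitrary behavior during any fixed finite number of stages, and every punishment is temporary.

### B. Finite Horizon and Discounting

**Corollary 13:** Assume A1–A5. Evaluate payoffs and constraints either by expected $n$-stage averages, with $\varepsilon=n^{-\nu}$, or by expected normalized $\beta$-discounted sums, with $\varepsilon=(1-\beta)^\nu$. The profile of Theorem 12 violates each constraint by at most $O(\varepsilon)$. A deviator who violates each of his own constraints by at most $\chi\ge0$ gains at most $|\lambda|\chi+O(\varepsilon)$.

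*Proof:* For averages, this follows from (8) and (9) in expectation. A normalized discounted sum is a mixture of the $n$-stage averages with weights $(1-\beta)^2n\beta^{n-1}$. The mean of $n^{-\nu}$ under these weights is $O((1-\beta)^\nu)$. ■

### C. Necessity of the Liability Condition

Consider repeated games with fixed sets $I^k$. Fix also *influence sets* $H^k\subseteq\{1,\dots,M\}$. A game *conforms* to them if $Q^l$ does not depend on $u^k$ whenever $l\notin H^k$.

**Theorem 14:** Every conforming repeated game that satisfies A1–A3 has a Nash equilibrium if and only if $H^k\subseteq I^k$ for all $k$.

*Proof:* Sufficiency is Theorem 12. For necessity, let $l\in H^k\setminus I^k$. Take a noiseless game with $U^k=\{0,1\}$, $V^k=u^k$, and $Q^l=u^k-1/2$. Let all other payoffs be zero and all other constraint functions equal $-1/2$. This game conforms and satisfies A1–A3.

The constraints of player $k$ hold whatever he does, so an equilibrium must give him the payoff $1$. A player $j$ bound by constraint $l$ then has $\Psi_n^{j,l}=\Phi_n^k-1/2\to1/2$. This contradicts Definition 4. ■

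## IX. ILLUSTRATIVE EXAMPLE

In Example 1, $Q=\mathbf 1\{\text{tie}\}-b$. Take $\lambda=3$. The uniform profile $\pi_0$ is an $\emptyset$-box equilibrium, and it ties too often.

For the vertex $-b$, the residual $d$ is the indicator of a tie. A maximal box is $\{\text{rock}\}\times\{\text{paper},\text{scissors}\}$, and its equilibrium is $\pi_1=(\text{rock},\text{paper})$. The outcome

$$z=3b\,z(\pi_0)+(1-3b)\,z(\pi_1)$$

has tie frequency exactly $b$ and payoffs $v=(3b-1,\,1-3b)$. For both players, $W^k(z(\pi_0))=3b-1\le v^k$. Lemma 11 and the epoch construction of Theorem 12 therefore give an equilibrium with payoff $v$.

Against paper, player 1 could switch to scissors and win without causing any tie. Player 2 exposes this switch by playing scissors with vanishing probability. The resulting ties trigger uniform play for the rest of the epoch, against which no action keeps the tie frequency below $1/3$.

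## X. CONCLUSION

The joint Slater condition proposed in [1] does not guarantee a stationary equilibrium, even in a zero-sum game. It does guarantee an exact Nash equilibrium in repeated and unichain stochastic games, provided that each constraint binds those who can influence it and every player has noisy readings of all the constraints. The Lagrange multiplier approach remains valid, with one bounded multiplier vector for all players, once it is applied to the long-run game.

Three questions are not settled here: whether exact equilibria exist under nonstrict feasibility, whether each player needs readings only of the constraints that bind him, and how these equilibria can be learned when the mean data are unknown.
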